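# A Fourth Stage in the Learning Dynamics of High-dimensional Kernel Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh, Mei and Yu proved that high-dimensional kernel gradient flow passes through three stages, and that the fitted function stops changing once the training error has vanished. Their proof requires the far tail of the kernel to have effective rank above $n^2$, where $n$ is the sample size. For Gaussian features a rank above $n$ is enough, so the requirement looks like an artifact.

We show that the exponent 2 is optimal, and we determine what happens below it. With no assumption on the tail eigenfunctions beyond a concentrated diagonal, the three-stage description holds up to an explicit time. For bounded targets and eigenfunctions, this time is the inverse probability that two inputs have noticeably correlated tail features. It is sharp, and a fourth stage can follow, in which the test error moves while the training error stays negligible. We compute this stage exactly for standard dot product kernels on clustered data. We also show that in logarithmic time it obeys one law only: for a while the test error cannot fall below its plateau. Every step function consistent with this law occurs, including a late drop to zero.

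## 1 Introduction

Kernel gradient flow describes the training of very wide neural networks (Jacot et al., 2018), and it is one of the few models in which a whole learning curve can be computed. Ghosh, Mei and Yu (2021), henceforth GMY, compare the *empirical world*, where the flow sees $n$ samples, with the *oracle world*, where it sees the population. In their first stage the training, test and oracle errors agree. In the second the training error goes to zero while the other two stay together, as in the deep bootstrap of Nakkiran et al. (2021). In the third the oracle improves again, and the empirical model stays fixed forever.

GMY adopt the assumptions of Mei, Misiakiewicz and Montanari (2022). One of these asks that the part of the kernel which is not hypercontractive have effective rank at least $n^{2+\delta}$. It is used to bound an operator norm by a Frobenius norm. In this paper we ask how much of the three-stage picture survives without it.

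### 1.1 A fourth stage of kernel dynamics

Split the kernel at its spectral gap into a *head*, which is learned, and a *tail*, which memorizes. Normalize the tail to have unit trace. Say that two inputs *collide* if the correlation of their tail features exceeds a small constant in absolute value, and let $p$ be the probability of a collision. Informally, when the unlearned part of the target is bounded, our results are as follows.

- **If $n^2p\to0$,** the description of GMY holds for all time.
- **In general** it holds until time $1/p$. This always covers the first two stages.
- **From time $1/p$ on,** the test error can rise and fall freely, but at first it cannot go below its plateau.
- **From time $1/(np\lambda)$ on,** where $\lambda$ is the largest tail eigenvalue, it can go anywhere, even to zero.

The mechanism is as follows. After time $n$ an ordinary training point has been memorized, and its pull on the head has weight of order $n/t$. The tail may be unable to separate two colliding points, in which case they keep their full weight. There are about $n^2p$ such pairs, so they outweigh the rest of the sample at $t\approx1/p$. The main work is to show that no other configuration of points can act sooner.

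Section 2 discusses earlier work, Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

## 2 Related Literature

For independent sub-Gaussian features, benign overfitting needs a tail of effective rank only slightly larger than $n$ (Bartlett et al., 2020). Precise results on unregularized regression with general features go through the conditioning of the tail Gram matrix. This is either assumed (Tsigler and Bartlett, 2023; Misiakiewicz and Saeed, 2024) or deduced from an effective rank above $n^2$ (Mei et al., 2022; McRae et al., 2022; Barzilai and Shamir, 2024). McRae et al. point out that Fourier features do need about $n^2$ dimensions for good conditioning. Poor conditioning does not by itself say whether the predictor changes, or when. Our Theorem 2 allows the tail Gram matrix to have polynomially many zero eigenvalues. Recent analyses of kernel gradient flow, such as Lu et al. (2026) and Boncoraglio and Zdeborová (2026), refine the learning curves for regular high-dimensional designs.

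Shamir (2022) showed that a non-constant tail diagonal turns the interpolant into a weighted least-squares estimator. In our examples the diagonal is asymptotically constant, so that effect is absent. The effect we use is a dynamical form of the passage from the pooled to the within-group estimator in panel data (Maddala, 1971). Chen et al. (2021) prescribe the rises and falls of the risk as a function of the number of features. Our Theorem 4 prescribes its values as a function of time, and includes the delayed generalization known as grokking (Power et al., 2022).

Lemma 2 uses the decoupling argument familiar from the study of random subdictionaries (Tropp, 2008).

## 3 Results

### 3.1 Problem setup

All objects depend on $n\to\infty$. The data are i.i.d. with $x_i\sim\nu$ and $y_i=f(x_i)+\varepsilon_i$, where $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ is independent noise and $\sigma\ge0$ is fixed. The kernel is
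$$H(x,x')=\sum_j\lambda_j\psi_j(x)\psi_j(x'),$$
with summable $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\psi_j$ orthonormal in $L^2(\nu)$. (GMY write $\lambda_j^2$ for the eigenvalues.) Its integral operator is $\mathbb H$. The two worlds are
$$
f^{\rm or}_t=(I-e^{-t\mathbb H})f,\qquad
\frac{d}{dt}\hat f_t=\frac1n\sum_{i=1}^n\big(y_i-\hat f_t(x_i)\big)H(x_i,\cdot),\quad \hat f_0=0 .
$$
The test and training errors are $R(g)=\|g-f\|_{L^2}^2+\sigma^2$ and $\widehat R_n(g)=\frac1n\sum_i(y_i-g(x_i))^2$.

Given a cutoff $m$, let $\mathsf P_{\le m}$ project onto $\psi_1,\dots,\psi_m$, let $\mathsf P_{>m}=I-\mathsf P_{\le m}$, and let $H_{>m}$ be the tail of the kernel. Put
$$
\kappa=\sum_{j>m}\lambda_j,\qquad R_\star=\|\mathsf P_{>m}f\|_{L^2}^2+\sigma^2,\qquad \Psi=(\psi_j(x_i))_{i\le n,\,j\le m}.
$$
We call $R_\star$ the plateau. GMY impose the following conditions on the kernel, for some $r\ge m$ and a fixed $\delta>0$.

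- **(H)** For each fixed $k$, $\|g\|_{L^{2k}}\le C_k\|g\|_{L^2}$ on the span of $\psi_1,\dots,\psi_r$.
- **(D)** Both $H_{>m}(x_i,x_i)$ and $\|H_{>m}(x_i,\cdot)\|_{L^2}^2$ equal their means up to a factor $1+o_{\mathbb P}(1)$, uniformly in $i\le n$.
- **(G)** Both $\kappa/\lambda_{m+1}$ and $\sum_{j>m}\lambda_j^2/\lambda_{m+1}^2$ are at least $n^{1+\delta}$. Both $\kappa/\lambda_m$ and $m$ are at most $n^{1-\delta}$. Also $\sum_{j\le m}\lambda_j=O(\kappa)$.
- **(R)** The effective ranks $(\sum_{j>r}\lambda_j)^2/\sum_{j>r}\lambda_j^2$ and $(\sum_{j>r}\lambda_j^2)^2/\sum_{j>r}\lambda_j^4$ are at least $n^{2+\delta}$.

For $f$ bounded in $L^q$ with $q>2$, they conclude that $R(\hat f_t)=R_\star+o_{\mathbb P}(1)$ at every time beyond $1/\lambda_m$ that is polynomially separated from all the $1/\lambda_j$.

### 3.2 Dot Product Kernels

Our first result shows that (R) cannot be weakened, even for the usual kernels on the sphere. Let $H(x,x')=h(\langle x,x'\rangle/d)$, where $h(v)=\sum_kh_kv^k$ is fixed and
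$$
h_k\ge0,\qquad h_0,h_1>0,\qquad h(1)-h(1-v)=O(v^\omega)\ \text{ as } v\downarrow0,
$$
for some $\omega\in(0,1]$. The Gaussian kernel and the ReLU random feature kernel have $\omega=1$. The two-layer ReLU neural tangent kernel has $\omega=1/2$.

**Theorem 1 (Dot Product Kernels).** *Fix $1<a<1+\omega$ and put $\bar\kappa=h(1)-h(0)$. There are $N\sim n^a$, a distribution on the sphere of radius $\sqrt d$ in dimension $d=N+1$, and a target with values in $\{\pm1\}$, with the following properties. Conditions (H), (D) and (G) hold with $r=m=2$. Both effective ranks in (R) are $(1+o(1))N$, and $R_\star\to1+\sigma^2$. Uniformly over all $t\ge0$:*

*(a) (Oracle World)* $\quad R(f_t^{\rm or})=\sigma^2+e^{-\bar\kappa t/N}+o(1)$.

*(b) (Empirical World – Train)* $\quad\widehat R_n(\hat f_t)=(1+\sigma^2)\,e^{-2\bar\kappa t/n}+o_{\mathbb P}(1)$.

*(c) (Empirical World – Test)* $\quad R(\hat f_t)=1+\sigma^2+\big(1-e^{-\bar\kappa t/(4N)}\big)^2+o_{\mathbb P}(1)$.

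The first two stages are as GMY predict. Then, polynomially long after the training error has become negligible, the excess test error doubles. Taking $\omega=1$ shows that the exponent in (R) cannot be lowered to any $a<2$. The proof gives the same conclusion for ridgeless regression, the setting of Mei et al. (2022).

### 3.3 General Kernels

We now drop (R), together with most of the other conditions.

**Assumption 1.** For a fixed $\delta\in(0,1]$:

(a) $\kappa/\lambda_{m+1}\ge n^{1+\delta}$, $\ \kappa/\lambda_m\le n^{1-\delta}$, and $m\le n^{1-\delta}$;

(b) $\max_{i\le n}|H_{>m}(x_i,x_i)/\kappa-1|=o_{\mathbb P}(1)$;

(c) $\|\Psi^{\mathsf T}\Psi/n-I\|=o_{\mathbb P}(1)$.

Parts (a) and (b) are contained in (G) and (D). Part (c) follows from (H) and $m\le n^{1-\delta}$ (Mei et al., 2022, Theorem 6(b); GMY, Lemma 4).

For independent $x,x'\sim\nu$ and $q\in(2,\infty]$, define the *collision probability* and the *lifetime* by
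$$
p=\mathbb P\Big(|H_{>m}(x,x')|>\frac{\delta}{100}\,\kappa\Big),\qquad
T_\star=\Big(\frac1{\lambda_{m+1}}\Big)^{2/q}\Big(\frac1{\kappa p}\Big)^{1-2/q}.
$$

**Theorem 2 (Lifetime of the three stages).** *Let Assumption 1 hold, and let $\|f\|_{L^2}+\|\mathsf P_{>m}f\|_{L^q}=O(1)$. Take any $T=o(T_\star)$. If $n^2p\to0$, one may take $T=\infty$.*

*(a) (Empirical World – Train) Uniformly over $t\le T$,*
$$\widehat R_n(\hat f_t)=\|e^{-t\mathbb H}\mathsf P_{\le m}f\|_{L^2}^2+e^{-2\kappa t/n}R_\star+o_{\mathbb P}(1).$$

*(b) (Empirical World – Test) Uniformly over $t\le T$,*
$$\|\hat f_t-(I-e^{-t\mathbb H})\mathsf P_{\le m}f\|_{L^2}=o_{\mathbb P}(1),\qquad R(\hat f_t)=\|e^{-t\mathbb H}\mathsf P_{\le m}f\|_{L^2}^2+R_\star+o_{\mathbb P}(1).$$

*(c) (No early improvement) Uniformly over the longer range $t\le T\kappa/(n\lambda_{m+1})$,*
$$\|\mathsf P_{>m}\hat f_t\|_{L^2}=o_{\mathbb P}(1),\qquad R(\hat f_t)\ge R_\star-o_{\mathbb P}(1).$$

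**Remark 1 (The deep bootstrap always survives).** Markov's inequality gives $\kappa p=O(\lambda_{m+1})$, so $T_\star=\Omega(1/\lambda_{m+1})$. For $t=o(1/\lambda_{m+1})$ the oracle is also within $o(1)$ of $(I-e^{-t\mathbb H})\mathsf P_{\le m}f$. The first two stages therefore need only Assumption 1.

**Remark 2 (Effective rank).** Suppose (H) and (G) hold, and let $N$ be the first effective rank in (R). Then $p=O(1/N+n^{-3})$; see Appendix A.4. Under (R) we get $n^2p\to0$, so Theorem 2 contains the empirical-world theorems of GMY, uniformly in time. For $N\le n^2$ and $q=\infty$, the description lasts at least until time of order $N/\kappa$.

### 3.4 Beyond the Lifetime

In Theorem 1 the fourth stage begins as soon as the second ends. We now separate the two. Fix $1<b<a<2$. Say that a kernel and a distribution have *type $(a,b)$* if they satisfy (H), (D) and (G), and
$$\kappa\to1,\qquad\lambda_{m+1}\asymp n^{-b},\qquad p\asymp n^{-a}.$$

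**Theorem 3 (The lifetime is sharp).** *For every such $(a,b)$, every $q\in(2,\infty]$ and every $\sigma\ge0$, there is a problem of type $(a,b)$ with $\mathsf P_{\le m}f=0$ and $\|f\|_{L^q}=1$ such that, whenever $t/T_\star\to\infty$,*
$$R(\hat f_t)\ge R_\star+\tfrac1{32}-o_{\mathbb P}(1).$$

Now consider noiseless problems of type $(a,b)$ with $q=\infty$ and $R_\star\to1$. Suppose the test error at time $t=n^\tau$ has a limit $\mathcal R(\tau)\ge0$. By Theorem 2,
$$
\mathcal R(\tau)=1\ \text{ for }1<\tau<a,\qquad \mathcal R(\tau)\ge1\ \text{ for }a<\tau<a+b-1.\tag{1}
$$
For step functions there is no other constraint.

**Theorem 4 (Every admissible curve occurs).** *Let $\mathcal R:(1,\infty)\to[0,\infty)$ be a non-constant step function with finitely many jumps that satisfies (1). There is a noiseless problem of type $(a,b)$, with $m=1$ and with $H$, $f$ and $\mathsf P_{>m}f$ uniformly bounded, such that at $t=n^\tau$, $\tau>1$:*

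*(a) (Oracle World) $R(f^{\rm or}_t)$ tends to $1$ if $\tau<b$, and to $0$ if $\tau>b$.*

*(b) (Empirical World – Train) $\widehat R_n(\hat f_t)=o_{\mathbb P}(1)$.*

*(c) (Empirical World – Test) $R(\hat f_t)=\mathcal R(\tau)+o_{\mathbb P}(1)$ at every continuity point of $\mathcal R$.*

**Remark 3 (Grokking).** Take $\mathcal R=1$ before $a+b-1$ and $\mathcal R=0$ afterwards. The model memorizes the sample at time $n$, predicts no better than zero until time $n^{a+b-1}$, and then learns the target. By Theorem 2(c), no problem of this type with $q=\infty$ can leave its plateau downwards any sooner.

## 4 Summary and Discussion

The first two stages follow from a spectral gap, a concentrated diagonal and a well-sampled head. The claim that the model then stays fixed depends on the absence of collisions, which explains the birthday threshold $n^2$. When collisions are present, stopping anywhere in $n/\kappa\ll t\ll T_\star$ gives the plateau error, but training to convergence can give a different one.

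Our examples use designed data distributions. They do not contradict the theorems of GMY for the uniform sphere, where collisions are too rare. Theorem 4 is restricted to noiseless labels. For the neural tangent kernel, Theorem 1 reaches only effective ranks below $n^{3/2}$, and we do not know whether this is the true threshold for that kernel.

## Appendix A: Proof of Theorem 2

### A.1 Preliminaries

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms. Constants $C$ do not depend on $n$ or $t$, and $n$ is large.

Let $K=(H(x_i,x_j))_{i,j}$, $s=t/n$, and $\varphi_s(\mu)=\int_0^se^{-v\mu}dv$. The flow trained on a label vector $\mathbf v$ is
$$\hat f_t[\mathbf v]=\sum_i\alpha_iH(x_i,\cdot),\qquad\alpha=\varphi_s(K)\mathbf v.$$
Its residual is $e^{-sK}\mathbf v$, and its squared norm in the RKHS $\mathcal H$ is $\alpha^{\mathsf T}K\alpha$. Since $\mu\varphi_s(\mu)^2\le\min(s,1/\mu)$,
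$$\|\hat f_t[\mathbf v]\|_{\mathcal H}^2\le2\,\mathbf v^{\mathsf T}(K+\rho)^{-1}\mathbf v\qquad\text{for }s\le1/\rho.\tag{2}$$
If $F\in\mathcal H$ has sample values $\mathbf F$, then $\hat f_t[\mathbf F]=(I-e^{-t\hat\Sigma})F$, where $\hat\Sigma$ is the empirical covariance operator on $\mathcal H$. Hence
$$\|\hat f_t[\mathbf F]\|_{\mathcal H}\le\|F\|_{\mathcal H},\qquad|e^{-sK}\mathbf F|^2\le\|F\|_{\mathcal H}^2/s.\tag{3}$$

For the rest of this appendix, rescale the kernel and time so that $\kappa=1$. Write $G=H_{>m}$, with Gram matrix $\mathbf G$. Then $K=\Psi\Lambda\Psi^{\mathsf T}+\mathbf G$, where $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_m)$. Put $z_i=\mathsf P_{>m}f(x_i)+\varepsilon_i$, so that $\mathbb Ez_i^2=R_\star$.

By Assumption 1(b) there is $\epsilon_n\to0$ such that $\mathcal A=\{x:|G(x,x)-1|\le\epsilon_n\}$ satisfies $\nu(\mathcal A)^n\to1$. Sampling from $\nu(\cdot\mid\mathcal A)$ therefore changes no statement made in probability, and we do so unless we say otherwise. Expectations of nonnegative functions of one or two points grow by a factor of at most $1+o(1)$. In particular, the integral operator of $G$ has norm at most $\lambda:=2\lambda_{m+1}$. Writing $G(x,x')=\langle\phi(x),\phi(x')\rangle$, we have for every $x\in\mathcal A$
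$$\|\phi(x)\|^2\le2,\qquad\mathbb E_{x'}G(x,x')^2\le2\lambda,\qquad n\lambda\le2n^{-\delta}.\tag{4}$$
By passing to subsequences, we may assume that either $n^2p\to0$ or $n^2p$ is bounded away from zero.

### A.2 Auxiliary Lemmas

**Lemma 1 (Chernoff bound for a small mean).** *Let $Y_i$ be at most $n$ independent vectors of norm at most one in a separable Hilbert space. Let $X=\sum_iY_i\otimes Y_i$, and suppose $\|\mathbb EX\|\le\mu$. Then $\mathbb P(\|X\|>\ell)\le2n\mu^{\ell-1}$ for $\ell\ge1$.*

*Proof.* By projecting and taking limits we may assume finite dimension. Lemmas 3.4 and 5.8 of Tropp (2012) give $\mathbb E\,{\rm Tr}\,e^{\vartheta X}\le{\rm Tr}\exp((e^\vartheta-1)\mathbb EX)$. Taking $e^\vartheta=1+1/\mu$,
$$\mathbb E\,{\rm Tr}(e^{\vartheta X}-I)\le(e-1)\,{\rm Tr}(\mathbb EX)/\mu\le2n/\mu.$$
If $\|X\|>\ell$, the trace on the left is at least $(1+1/\mu)^\ell-1\ge\mu^{-\ell}$. Apply Markov's inequality. ∎

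**Lemma 2 (Small eigenvalues come from collisions).** *With probability tending to one, $\|\mathbf G\|\le C$. If $Q$ is the spectral projector of $\mathbf G$ on $[0,1/4)$, then $\mathbb E\,{\rm rank}\,Q\le2n^2p+400/n$.*

*Proof.* The first claim is Lemma 1 with $Y_i=\phi(x_i)/\sqrt2$, $\mu=n^{-\delta}$ and $\ell=1+2/\delta$.

Let $\theta=\delta/100$ and $k=G\,\mathbf 1\{|G|\le\theta\}$. By (4), $\mathbb E_{x'}|(G-k)(x,x')|\le2\lambda/\theta$. Schur's test then shows that the integral operator of $k$ has norm at most $3\lambda/\theta$. Let $E$ be the matrix with entries $k(x_i,x_j)$ off the diagonal and zeros on it.

Fix a partition $[n]=I\cup J$, and let $\mathbf b_i=(k(x_i,x_j))_{j\in J}$, $i\in I$, be the rows of the block $E_{IJ}$. We apply Lemma 1 three times, with $\mu=n^{-\delta/2}\ge5n\lambda/\theta^2$ and $\ell=1+10/\delta$. Each application fails with probability at most $2n^{-4}$.

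1. Given $x_i$, use the scalars $k(x_i,x_j)/\theta$, $j\in J$. Their second moments sum to at most $2n\lambda/\theta^2$. Hence $|\mathbf b_i|^2\le\ell\theta^2$.
2. Use the functions $k(x_j,\cdot)/\sqrt{2\lambda}\in L^2$, $j\in J$. Here $\|\mathbb EX\|\le n(3\lambda/\theta)^2/(2\lambda)$. Hence the $L^2$ Gram matrix $\Gamma$ of the functions $k(x_j,\cdot)$ has norm at most $2\lambda\ell$.
3. Given such $(x_j)_{j\in J}$, the rows $\mathbf b_i$ are independent with second moment matrix $\Gamma$. Use $\mathbf b_i\mathbf 1\{|\mathbf b_i|^2\le\ell\theta^2\}/(\theta\sqrt\ell)$, for which $\|\mathbb EX\|\le2n\lambda/\theta^2$.

With a union bound over the rows, these give $\|E_{IJ}\|\le\ell\theta\le0.11$ except with probability $6n^{-3}$. In all cases $\|E_{IJ}\|\le n$.

The matrix $E$ is four times the average over all $I$ of the blocks $E_{IJ}$, padded with zeros. By convexity $\mathbb E(\|E\|-0.44)_+\le24n^{-2}$, so $\mathbb P(\|E\|>1/2)\le400n^{-2}$.

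Suppose $\|E\|\le1/2$, and delete every point that takes part in a collision. The remaining principal submatrix of $\mathbf G$ has all eigenvalues at least $1/2-\epsilon_n\ge1/4$. By Cauchy interlacing, ${\rm rank}\,Q$ is at most the number of deleted points, whose mean is at most $2n^2p$. ∎

A count of small eigenvalues is not enough, because the labels could be aligned with their eigenvectors. The next lemma rules this out on average.

**Lemma 3 (Random signs are the hardest labels).** *For every $\rho>0$,*
$$\mathbb E\,\mathbf z^{\mathsf T}(\mathbf G+\rho)^{-1}\mathbf z\le n\,\mathbb E\big[z_1^2\,[(\mathbf G+\rho)^{-1}]_{11}\big].$$

*Proof.* By exchangeability it suffices to show that the $(1,2)$ term has nonpositive mean. Condition on $x_3,\dots,x_n$. Let $\mathbf G'$ be their Gram matrix and $\mathbf g(x)=(G(x,x_j))_{j\ge3}$. The Schur complement
$$S(x,x')=G(x,x')-\mathbf g(x)^{\mathsf T}(\mathbf G'+\rho)^{-1}\mathbf g(x')$$
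is a positive semidefinite kernel. Put $D(x)=S(x,x)+\rho$ and $c(x,x')=S(x,x')/\sqrt{D(x)D(x')}$. Then $c$ is positive semidefinite and $|c|\le2/(2+\rho)<1$. Block inversion gives
$$-[(\mathbf G+\rho)^{-1}]_{12}=\frac{S(x_1,x_2)}{D(x_1)D(x_2)-S(x_1,x_2)^2}=\frac{\sum_{j\ge0}c(x_1,x_2)^{2j+1}}{\sqrt{D(x_1)D(x_2)}}.$$
By the Schur product theorem, the right side is a bounded positive semidefinite kernel. The pairs $(x_1,z_1)$ and $(x_2,z_2)$ are i.i.d., so its product with $z_1z_2$ has nonnegative mean. ∎

**Lemma 4 (Cost of memorization).** *If $n^2p$ is bounded away from zero, then uniformly in $\rho>0$,*
$$\frac1n\mathbb E\,\mathbf z^{\mathsf T}(\mathbf G+\rho)^{-1}\mathbf z\le\frac{R_\star}{1+\rho}+o(1)+\frac{Cn}{\rho\,T_\star}.$$

*Proof.* The spectral measure of $\mathbf G$ at the first coordinate has mean $\mathbf G_{11}$ and variance $V=\sum_{j>1}\mathbf G_{1j}^2$. By (4), $\mathbb E[V\mid x_1]\le2n\lambda$. For $\mu\ge1/4$ we have $(\mu+\rho)^{-1}\le(1+\rho)^{-1}+4|\mu-1|$. Therefore
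$$[(\mathbf G+\rho)^{-1}]_{11}\le\frac1{1+\rho}+4\epsilon_n+4\sqrt V+\frac{Q_{11}}\rho.$$
Let $w(x_1)=\mathbb E[Q_{11}\mid x_1]$. Chebyshev's inequality gives $Q_{11}\le4V$, so $w\le8n\lambda$. Lemma 2 and exchangeability give $\mathbb Ew\le Cnp$. Given $x_1$, the variable $z_1$ is independent of $\mathbf G$, and $\mathbb E[z_1^2\mid x_1]$ is bounded in $L^{q/2}$. By Hölder's inequality,
$$\mathbb E[z_1^2Q_{11}]\le C(\sup w)^{2/q}(\mathbb Ew)^{1-2/q}\le Cn/T_\star.$$
Now apply Lemma 3. ∎

### A.3 Empirical World

We work on the event that $\|\mathbf G\|\le C$ and $\|\Psi^{\mathsf T}\Psi/n-I\|\le1/2$. For $F\in\mathcal H$, the sample values of $\mathsf P_{>m}F$ have squared norm at most $\|\mathbf G\|\,\|F\|_{\mathcal H}^2$. Subtracting them from $\mathbf F$ bounds the sample values of the head, and hence its coefficients. We obtain
$$\|\mathsf P_{>m}F\|_{L^2}^2\le\lambda_{m+1}\|F\|_{\mathcal H}^2,\qquad\|F\|_{L^2}^2\le\frac Cn\big(|\mathbf F|^2+\|F\|_{\mathcal H}^2\big).\tag{5}$$
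Write $\mathbf y=\Psi\mathbf c+\mathbf z$, where $\mathbf c$ holds the coefficients of $f_0=\mathsf P_{\le m}f$. The flow is linear in the labels, so we treat the two parts separately.

**Step 1: $\mathbf z$ is nearly an eigenvector of $K$.** The variables $z_i^2$ are uniformly integrable, so $|\mathbf z|^2/n=R_\star+o_{\mathbb P}(1)$. By (4) and the operator norm bound,
$$\mathbb E\Big(\sum_{j>1}\mathbf G_{1j}z_j\Big)^2\le(2n\lambda+n^2\lambda^2)\,\mathbb Ez_1^2\to0.$$
Hence $|\mathbf G\mathbf z-\mathbf z|=o_{\mathbb P}(\sqrt n)$.

Next let $\bar z_i=z_i\mathbf 1\{|z_i|\le n^{\delta/4}\}$. Under the unconditioned law, $z_1$ is orthogonal to $\psi_1,\dots,\psi_m$. Bessel's inequality then gives
$$\mathbb E|\Psi^{\mathsf T}\bar{\mathbf z}/n|^2\le n^{\delta/2}m/n+\mathbb E(z_1-\bar z_1)^2\to0.$$
Also $|\mathbf z-\bar{\mathbf z}|=o_{\mathbb P}(\sqrt n)$. So the projection $\mathbf z'$ of $\mathbf z$ onto $\ker\Psi^{\mathsf T}$ satisfies $|\mathbf z-\mathbf z'|=o_{\mathbb P}(\sqrt n)$. Since $K\mathbf z'=\mathbf G\mathbf z'$, we get $|K\mathbf z'-\mathbf z'|=o_{\mathbb P}(\sqrt n)$. It follows that
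$$|\chi(K)\mathbf z-\chi(1)\mathbf z|=o_{\mathbb P}(\sqrt n),\tag{6}$$
uniformly over all functions with $|\chi(\mu)-\chi(1)|\le C\min(1,|\mu-1|)$ on $[0,\infty)$. With $C$ independent of $s$ and $\rho$, this class contains $e^{-s\mu}$. It also contains the product of $\mathbf 1\{\mu\ge1/4\}$ with each of $1$, $\varphi_s(\mu)$, $\mu\varphi_s(\mu)$ and $(\mu+\rho)^{-1}$.

**Step 2: large eigenvalues.** Let $P$ be the spectral projector of $K$ on $[0,1/4)$, and let $\alpha=\varphi_s(K)(I-P)\mathbf z$. By Step 1, each of $\alpha$, $K\alpha$ and $\mathbf G\alpha$ equals $(1-e^{-s})\mathbf z+o_{\mathbb P}(\sqrt n)$.

The head of $\hat f_t[(I-P)\mathbf z]$ has sample values $K\alpha-\mathbf G\alpha$, so it is $o_{\mathbb P}(1)$ in $L^2$. By (5), the tail has squared norm at most $\lambda\,\alpha^{\mathsf T}K\alpha=O_{\mathbb P}(n\lambda)$. Both bounds are uniform in $t$.

**Step 3: small eigenvalues.** If $n^2p\to0$, then $P=0$ with probability tending to one, by Lemma 2 and $K\succeq\mathbf G$. Otherwise put $\rho=n/T$ and
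$$X_1=\tfrac1n\mathbf z^{\mathsf T}(I-P)(K+\rho)^{-1}\mathbf z,\qquad X_2=\tfrac1n\mathbf z^{\mathsf T}P(K+\rho)^{-1}\mathbf z.$$
By (6), $X_1=R_\star/(1+\rho)+o_{\mathbb P}(1)$. As $X_1\ge0$, this implies $\mathbb EX_1\ge R_\star/(1+\rho)-o(1)$. Lemma 4 and $K\succeq\mathbf G$ give $\mathbb E(X_1+X_2)\le R_\star/(1+\rho)+o(1)$. Hence $\mathbb EX_2\to0$.

By (2), $\|\hat f_t[P\mathbf z]\|_{\mathcal H}^2\le2nX_2$ for all $t\le T$. The sample values of this function have norm at most $|P\mathbf z|=o_{\mathbb P}(\sqrt n)$. So (5) and Step 2 give
$$\sup_{t\le T}\|\hat f_t[\mathbf z]\|_{L^2}=o_{\mathbb P}(1).\tag{7}$$

**Step 4: the head of the target.** We have $\|f_0\|_{\mathcal H}^2\le Cn^{1-\delta}$. We claim that
$$\sup_{t\ge0}|e^{-sK}\Psi\mathbf c-\Psi e^{-t\Lambda}\mathbf c|=o_{\mathbb P}(\sqrt n).\tag{8}$$
For $t\ge n^{1-\delta/2}$ both terms are small, by (3) and $t\lambda_m\ge n^{\delta/2}$.

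For smaller $t$, we have $\|e^{-sK}-e^{-s\Psi\Lambda\Psi^{\mathsf T}}\|\le s\|\mathbf G\|\to0$. With $B=\Psi^{\mathsf T}\Psi/n$,
$$e^{-s\Psi\Lambda\Psi^{\mathsf T}}\Psi=\Psi B^{-1/2}e^{-tB^{1/2}\Lambda B^{1/2}}B^{1/2}.$$
By the resolvent identity, uniformly in $t$ and in operator norm,
$$(I+tB^{1/2}\Lambda B^{1/2})^{-1}=B^{-1/2}(B^{-1}+t\Lambda)^{-1}B^{-1/2}=(I+t\Lambda)^{-1}+o_{\mathbb P}(1).$$
The function $e^{-\mu}$ is a uniform limit on $[0,\infty)$ of polynomials in $(1+\mu)^{-1}$. So the two exponentials are also close, which proves (8).

**Conclusion.** The function $\hat f_t[\Psi\mathbf c]-(I-e^{-t\mathbb H})f_0$ has RKHS norm at most $2\|f_0\|_{\mathcal H}=o(\sqrt n)$, and its sample values are small by (8). By (5) it is $o_{\mathbb P}(1)$ in $L^2$. Together with (7), this proves (b).

By (6) and (8), the training residual is $\Psi e^{-t\Lambda}\mathbf c+e^{-s}\mathbf z'+o_{\mathbb P}(\sqrt n)$. The two main terms are orthogonal, which proves (a).

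If $n^2p\to0$, then (c) follows from (b) with $T=\infty$. Otherwise let $T'=T/(n\lambda_{m+1})$. By (2), (3), (5) and Lemma 4 with $\rho=n/T'$,
$$\sup_{t\le T'}\|\mathsf P_{>m}\hat f_t\|_{L^2}^2=O_{\mathbb P}\big(n\lambda_{m+1}(1+T'/T_\star)\big)=o_{\mathbb P}(1).$$
Finally, $R(\hat f_t)\ge\sigma^2+\|\mathsf P_{>m}(f-\hat f_t)\|_{L^2}^2$. ∎

### A.4 Proof of Remark 2

Write $H_{>m}=H'+H_{>r}$. Since $\mathbb EH_{>r}(x,x')^2\le1/N$, the second term exceeds $\theta/2$ in absolute value with probability $O(1/N)$. Apply (H) to $H'(x,\cdot)$, and then to each $\psi_j$:
$$\mathbb EH'(x,x')^6\le C\,\mathbb E\Big(\sum_{m<j\le r}\lambda_j^2\psi_j(x)^2\Big)^3\le C\Big(\sum_{j>m}\lambda_j^2\Big)^3\le Cn^{-3}.$$
Markov's inequality finishes the proof. ∎

## Appendix B: Dot Product Kernels

### B.1 Tools for the Examples

**From ridge regression to the flow.** Let $\mathcal S=\{\rho\in\mathbb C\setminus\{0\}:|\arg\rho|\le2\pi/3\}$, and define
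$$\hat f^\rho=\sum_i[(K+\rho)^{-1}\mathbf y]_iH(x_i,\cdot),\qquad\rho\in\mathcal S.$$
Let $\mathcal C$ be the boundary of $\mathcal S\cap\{|\zeta|\ge1\}$, oriented upwards. By the residue theorem,
$$\varphi_s(\mu)=\frac1{2\pi i}\int_{\mathcal C}\frac{e^\zeta}{\mu+\zeta/s}\frac{d\zeta}\zeta,\qquad\text{so}\qquad\hat f_t=\frac1{2\pi i}\int_{\mathcal C}e^\zeta\hat f^{\,n\zeta/t}\,\frac{d\zeta}\zeta.\tag{9}$$
The measure $e^\zeta d\zeta/(2\pi i\zeta)$ on $\mathcal C$ has mass one and finite total variation.

For $\rho\in\mathcal S$ and $\mu\ge0$ we have $|\mu+\rho|\ge(\mu+|\rho|)/2$. For fixed $\rho$, the positive reals and all the numbers $(\mu+\rho)^{-1}$ lie in a cone of aperture $2\pi/3$. A sum of elements of this cone has modulus at least half the sum of their moduli. We call this the *cone bound*. For positive semidefinite $M$ and real $\mathbf v$, these facts give
$$\|M(M+\rho)^{-1}\|\le2,\qquad|\mathbf v^{\mathsf T}(M+\rho)^{-1}\mathbf v|\asymp\mathbf v^{\mathsf T}(M+|\rho|)^{-1}\mathbf v.\tag{10}$$

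**Eliminating the tail.** Suppose $H=A_1u_1\otimes u_1+A_2u_2\otimes u_2+G_0$ with $A_1,A_2>0$ and $G_0$ positive semidefinite. Let $U$ hold the sample values of $u_1,u_2$, and let $\mathbf R=(\mathbf G_0+\rho)^{-1}$. Then $\hat f^\rho=\beta_1u_1+\beta_2u_2+\sum_i\alpha_iG_0(x_i,\cdot)$, where
$$\big({\rm diag}(A_1,A_2)^{-1}+U^{\mathsf T}\mathbf RU\big)\beta=U^{\mathsf T}\mathbf R\mathbf y,\qquad\alpha=\mathbf R(\mathbf y-U\beta).\tag{11}$$

**Birthday count.** Consider $L$ disjoint clusters, each of probability $1/D$, with $n/D\to0$ and $k=n^2L/D^2\to\infty$. The number of pairs of sample points that share a cluster has mean $(1/2+o(1))k$ and variance $O(k)$. The number of such triples has mean $O(kn/D)$. Hence $(1/2+o_{\mathbb P}(1))k$ clusters hold exactly two points, and $o_{\mathbb P}(k)$ points lie in larger clusters.

### B.2 Proof of Theorem 1

**Construction.** Let $N\sim n^a$ be a multiple of 4. Choose $e_0$ with $(a-1)/\omega<e_0<1$, and put $v=n^{-e_0}$. Draw a cluster $c$ uniformly from $[N]$.

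- If $c\le N/2$, let $u$ be a fair sign and $f=u$.
- If $c>N/2$, let $u=(-1)^c$ and $f=-u$.

The input is $x=\sqrt d\,(\sqrt v\,u,\ \sqrt{1-v}\,\mathbf e_c)$. The functions $1,u,f$ are orthonormal.

Since $\langle x,x'\rangle/d$ takes only the values $\pm v$, $1-2v$ and $1$,
$$H=A_1+A_2uu'+G_0,\qquad G_0=\mathbf 1\{c=c'\}(\gamma+\eta uu'),$$
where
$$A_1\pm A_2=h(\pm v),\qquad\kappa_0:=\gamma+\eta=h(1)-h(v),\qquad\gamma-\eta=h(1-2v)-h(-v).$$
Thus $A_1\to h_0$, $A_2\sim h_1n^{-e_0}$, and $\gamma,\kappa_0\to\bar\kappa$. The coefficients of $h$ are nonnegative, so $h(v)-h(-v)\le2vh'(v)\le h(1)-h(1-2v)$. This gives $\eta\ge0$. Moreover $\eta=O(v^\omega)=o(n/N)$.

**The spectrum.** The operator of $G_0$ acts on each cluster separately. Its eigenvalues are $\gamma/N$ and $\eta/N$ on a cluster of the first half, and $\kappa_0/N$ on a cluster of the second. It preserves the four-dimensional space $\mathcal V$ spanned by the restrictions of $1$ and $u$ to the two halves. On $\mathcal V$ we have $\|g\|_{L^\infty}\le2\|g\|_{L^2}$.

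The remaining part of $H$ has rank two and acts within $\mathcal V$. By Weyl's inequalities, $\lambda_j=A_j+O(1/N)$ for $j=1,2$, and $\lambda_3=\kappa_0/N$. Also $\psi_1,\psi_2\in\mathcal V$, which gives (H).

The kernel $H_{>2}-G_0$ acts within $\mathcal V$ and has operator norm $O(1/N)$, so it is $O(1/N)$ pointwise. Uniformly in $x$, therefore,
$$H_{>2}(x,x)\to\bar\kappa,\qquad N\|H_{>2}(x,\cdot)\|_{L^2}^2\to\bar\kappa^2.$$
This gives (D). The same pointwise bound shows that $p=1/N$. From the list of eigenvalues, $\sum_{j>2}\lambda_j^l\sim\bar\kappa^lN^{1-l}$ for $l=1,2,4$. This gives (G) and both effective ranks.

**Oracle and training errors.** The span of $u$ and $f$ is invariant under $\mathbb H$. In this basis, $\mathbb H$ has diagonal entries $A_2+O(1/N)$ and $(\kappa_0+\eta)/(2N)$, and off-diagonal entries $O(1/N)$. Since $NA_2\to\infty$, the smaller eigenvalue is $(\bar\kappa+o(1))/(2N)$, with eigenvector $f+o(1)$. This proves (a) and shows that $\|\mathsf P_{\le2}f\|_{L^2}\to0$.

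Part (b) follows from Theorem 2(a) up to time $\sqrt{nN}$, and from monotonicity of the training error afterwards.

**Test error.** Put $\rho_*=\kappa_0n/(4N)$. We show that
$$\sup_{\rho\in\mathcal S}\Big\|\hat f^\rho-\frac{\rho_*}{\rho_*+\rho}\,u\Big\|_{L^2}=o_{\mathbb P}(1).\tag{12}$$
By (9), this implies $\hat f_t=(1-e^{-\rho_*t/n})u+o_{\mathbb P}(1)$ in $L^2$, uniformly in $t$. Since $u\perp f$, part (c) follows.

We use (11) with $u_1=1$ and $u_2=u$. The matrix $\mathbf R$ is block diagonal over clusters. Set
$$w_0=\frac n{\kappa_0+\rho},\qquad w_1=\frac{n^2}{4N}\cdot\frac1{2\eta+\rho}.$$
Call a cluster *mixed* if the sample contains both signs of $u$ in it. All the estimates below are uniform on $\mathcal S$.

- *Singletons.* They account for all but $o_{\mathbb P}(n)$ points, and on them $\mathbf R=(\kappa_0+\rho)^{-1}$. By the law of large numbers they contribute $w_0(I+o_{\mathbb P}(1))$ to $U^{\mathsf T}\mathbf RU$, and $o_{\mathbb P}(|w_0|)$ to $U^{\mathsf T}\mathbf R\mathbf y$.

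- *Constant vectors on the other clusters.* On any cluster, $\mathbf 1=\mathbf G_0\mathbf a$ for some $\mathbf a$ with $|\mathbf a|\le1/\gamma$. On a mixed cluster, put $1/(2\gamma)$ on one point of each sign. Otherwise put $1/\kappa_0$ on one point. By (10) and $\|\mathbf R\|\le2/|\rho|$, we get $|\mathbf R\mathbf 1|\le C|\mathbf 1|/(1+|\rho|)$ on the cluster. By Cauchy–Schwarz, the terms involving $\mathbf 1$ sum to $o_{\mathbb P}(|w_0|)$. The same holds for $\mathbf u$ on unmixed clusters, where $\mathbf u=\pm\mathbf 1$.

- *Mixed pairs.* There are $(1+o_{\mathbb P}(1))\,n^2/(8N)$ of them. On each, $\mathbf G_0\mathbf u=2\eta\mathbf u$ and $\mathbf y=\mathbf u+\boldsymbol\varepsilon$. They contribute $w_1(1+o_{\mathbb P}(1))$ to both $\mathbf u^{\mathsf T}\mathbf R\mathbf u$ and $\mathbf u^{\mathsf T}\mathbf R\mathbf y$.

- *Larger mixed clusters.* If $\eta>0$, then $\mathbf u=\mathbf G_0\mathbf a$, where $\mathbf a$ equals $\pm1/(2\eta)$ on one point of each sign. Hence $|\mathbf R\mathbf u|\le C|\mathbf u|/(\eta+|\rho|)$, a bound that is trivial if $\eta=0$. These clusters hold $o_{\mathbb P}(n^2/N)$ points, so they contribute $o_{\mathbb P}(|w_1|)$ to the same two quantities.

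The system (11) becomes
$$(A_1^{-1}+w_0)\beta_1=o_{\mathbb P}(|w_0|)(1+|\beta|),$$
$$(A_2^{-1}+w_0+w_1)\beta_2=w_1+o_{\mathbb P}(|w_0|+|w_1|)(1+|\beta|).$$
By the cone bound, $\beta$ is bounded, $\beta_1=o_{\mathbb P}(1)$, and $\beta_2=w_1/(A_2^{-1}+w_0+w_1)+o_{\mathbb P}(1)$. Now
$$\frac{w_0}{w_1}=\frac{\kappa_0}{\kappa_0+\rho}\cdot\frac{2\eta+\rho}{\rho_*}.$$
If $|\rho|\ge\sqrt{\rho_*}$, this ratio diverges, so both $\beta_2$ and $\rho_*/(\rho_*+\rho)$ tend to zero. If $|\rho|\le\sqrt{\rho_*}$, then $A_2^{-1}=o(|w_0|)$ and the ratio is $(1+o(1))\rho/\rho_*+o(1)$. In both cases $\beta_2=\rho_*/(\rho_*+\rho)+o_{\mathbb P}(1)$.

It remains to bound $\sum_i\alpha_iG_0(x_i,\cdot)$. By (10), its sample values have norm at most $2|\mathbf y-U\beta|=O_{\mathbb P}(\sqrt n)$. It vanishes on unseen clusters. At an unseen point of a seen cluster, it equals $(\gamma-\eta)/\kappa_0$ times a sample value. Its squared $L^2$ norm is therefore $O_{\mathbb P}(n/N)$. This proves (12). ∎

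## Appendix C: Proofs of Theorems 3 and 4

### C.1 Setting

Let $D=\lfloor n^b\rfloor$, $L=\lfloor n^{2b-a}\rfloor$ and $\pi_0=L/D\to0$. An input has a *sector* $j\in\{0,\dots,J\}$, where $J\ge1$ is fixed and each sector $j\ge1$ has probability $\pi_0$. Independently, it has a uniform $c\in[L]$, a uniform $\mathbf g\in\{\pm1\}^D$, and two fair signs $\xi,\xi'$.

Given numbers $\eta_j\ge0$ tending to zero, let $G_0$ vanish between different sectors, and put
$$G_0=\langle\mathbf g,\mathbf g'\rangle/D\ \text{ in sector }0,\qquad G_0=\mathbf 1\{c=c'\}+\eta_j\langle\mathbf g,\mathbf g'\rangle/D\ \text{ in sector }j\ge1.$$
Its eigenvalues are $1/D$ with multiplicity $JL$, and $(1-J\pi_0)/D$ and $\eta_j\pi_0/D$ with multiplicity $D$ each. Uniformly in $x$, we have $G_0(x,x)\to1$ and $D\|G_0(x,\cdot)\|_{L^2}^2\to1$. By Hoeffding's inequality its collision probability is $JL/D^2+e^{-\Omega(D)}\asymp n^{-a}$. So $G_0$ has all the tail properties required of type $(a,b)$.

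The matrix $W=(\langle\mathbf g_i,\mathbf g_{i'}\rangle/D)_{i,i'}$ satisfies $\|W-I\|=O_{\mathbb P}(\sqrt{n/D})$ (Vershynin, 2012, Theorem 5.39). In a sector $j\ge1$, let $Z_j=(\mathbf 1\{c_i=c_{i'}\})$, and let $\Pi_j$ project onto its null space. Thus $\Pi_j$ subtracts cluster means. The nonzero eigenvalues of $Z_j$ are cluster sizes, so they are at least one. Put $k=n^2L/D^2\asymp n^{2-a}$.

### C.2 Proof of Theorem 3

Take $J=1$, $\eta_1=0$, $M=\pi_0^{-1/q}$ and $m=\lceil4kM^2\rceil$. Add to the input an independent vector $\mathbf u\sim\mathcal N(0,I_m)$, and set
$$H=\langle\mathbf u,\mathbf u'\rangle/m+G_0,\qquad f=M\xi\,\mathbf 1\{j=1\}.$$
The head consists of the coordinates of $\mathbf u$, each with eigenvalue $1/m$, and $m=O(n^{2-b})$. So the problem has type $(a,b)$. Moreover $\mathsf P_{\le m}f=0$, $\|f\|_{L^q}=1$, $R_\star\to\sigma^2$, and
$$T_\star\asymp\frac{(Dp)^{2/q}}p\asymp\frac1{pM^2}\asymp\frac{n^2}m.$$

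With probability tending to one, the projector $\Pi$ onto $\ker\mathbf G_0$ is $\Pi_1$, and the nonzero eigenvalues of $\mathbf G_0$ are at least $1/2$. The birthday count gives
$${\rm rank}\,\Pi\le k\le m/4,\qquad|\Pi\mathbf y|^2=(1/2+o_{\mathbb P}(1))\,k(M^2+\sigma^2).$$
Let $U$ be the matrix with rows $\mathbf u_i$. In an orthonormal basis of the range of $\Pi$, the matrix $\Pi U$ is standard Gaussian, with $m$ columns and at most $m/4$ rows. With probability tending to one its singular values lie in $[\sqrt m/3,\,2\sqrt m]$, and $\|U\|\le3\sqrt n$ (Vershynin, 2012, Corollary 5.35).

So there is $\beta^\circ$ with $\Pi U\beta^\circ=\Pi\mathbf y$ and $|\beta^\circ|=O_{\mathbb P}(1)$. The vector $\mathbf y-U\beta^\circ$ lies in the range of $\mathbf G_0$. The data therefore have an interpolant of squared RKHS norm at most
$$m|\beta^\circ|^2+2|\mathbf y-U\beta^\circ|^2=O_{\mathbb P}(n).$$
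By (3), the training residual has squared norm $O_{\mathbb P}(n^2/t)=o_{\mathbb P}(m)$.

Let $\beta_t$ hold the head coefficients of $\hat f_t$. The projector $\Pi$ annihilates the sample values of the tail of $\hat f_t$. Hence
$$2\sqrt m\,|\beta_t|\ge|\Pi U\beta_t|\ge|\Pi\mathbf y|-o_{\mathbb P}(\sqrt m)\ge\sqrt{m/8}-o_{\mathbb P}(\sqrt m).$$
Thus $R(\hat f_t)\ge\sigma^2+|\beta_t|^2\ge\sigma^2+1/32-o_{\mathbb P}(1)$. ∎

### C.3 Proof of Theorem 4

**Construction.** Write $\mathcal R=\Theta_1^2+(1-\Theta_2)^2$, where
$$\Theta_1=\sqrt{(\mathcal R-1)_+},\qquad\Theta_2=1-\sqrt{\min(\mathcal R,1)}.$$
Put $b_1=1$ and $b_2=b$. By (1), $\Theta_l$ vanishes before $a+b_l-1$. Fix $\Delta>0$ such that the jumps of $\mathcal R$ are at least $2\Delta$ apart.

For each $l\in\{1,2\}$, let $\tau_1<\tau_2<\cdots$ be the jumps of $\Theta_l$, and let $\vartheta_j$ be its value just after $\tau_j$. Create one sector *of kind $l$* for each jump. We number the sectors of each kind separately, and give the $j$th one the parameters
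$$\eta_j=n^{1-\tau_j-\Delta},\qquad v_j^2=n^{(a+b_l-1)+(j-1)\Delta-\tau_j}\le1.$$
Define $u_1$, $u_2$ and $f$ as follows.

- In sector $0$, let $u_1=\xi$ and $u_2=f=\xi'$.
- In the $j$th sector of kind $l$, let $u_l=v_j\xi$, $u_{3-l}=0$ and $f=\vartheta_ju_l$.

The kernel is $H=u_1\otimes u_1+D^{-1}u_2\otimes u_2+G_0$.

The functions $u_1,u_2$ are bounded by one and have norms tending to one. They are orthogonal to each other and to the range of $G_0$. So the problem has type $(a,b)$, with $m=1$ and $\psi_1\propto u_1$. Since $\|f-u_2\|_{L^2}\to0$, part (a) holds. Part (b) follows from Theorem 2(a) and monotonicity.

**The weight of a sector.** Fix a continuity point $\tau>1$ of $\mathcal R$. On $\mathcal S$ we have the crude bound $\|\hat f^\rho\|_{L^2}\le Cn/|\rho|$, so the part of (9) with $|\zeta|>\log^2n$ is negligible. It suffices to prove
$$\|\hat f^\rho-\Theta_1(\tau)u_1-\Theta_2(\tau)u_2\|_{L^2}=o_{\mathbb P}(1)\tag{13}$$
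uniformly over $\rho\in\mathcal S$ with $n^{1-\tau}\le|\rho|\le n^{1-\tau}\log^2n$.

We use (11). Sector $0$ contributes $nI+o_{\mathbb P}(n)$ to $U^{\mathsf T}\mathbf RU$, and $(0,n)^{\mathsf T}+o_{\mathbb P}(n)$ to $U^{\mathsf T}\mathbf R\mathbf y$. The $j$th sector of kind $l$ contributes $w_j$ to the $(l,l)$ entry of the former and $w_j\vartheta_j$ to the $l$th entry of the latter. Here
$$w_j=v_j^2\,\boldsymbol\xi^{\mathsf T}(Z_j+\eta_jW_j+\rho)^{-1}\boldsymbol\xi,$$
where $W_j$ and $\boldsymbol\xi$ are restricted to the sector. For $l=1,2$, with sums over the sectors of kind $l$, we obtain
$$\Big(n^{b_l}+\sum_jw_j\Big)\beta_l=\sum_jw_j\vartheta_j+o_{\mathbb P}(n^{b_l})(1+|\beta|).\tag{14}$$

The birthday count gives $|\Pi_j\boldsymbol\xi|^2=(1/2+o_{\mathbb P}(1))k$. The component of $\boldsymbol\xi$ in the range of $Z_j$ has squared norm $O_{\mathbb P}(n\pi_0)=o_{\mathbb P}(n)$. By (10) and $I/2\preceq W_j\preceq2I$, up to constant factors and an additive $o_{\mathbb P}(n)$,
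$$|w_j|\asymp\frac{v_j^2\,k}{\eta_j+|\rho|}=n^{b_l+E_j(\tau)+o(1)},\qquad E_j(\tau)=(j-1)\Delta+\min(\tau-\tau_j,\Delta).$$

**One term dominates.** For $\tau<\tau_1$, every $E_j(\tau)$ is negative, so $n^{b_l}$ dominates the left side of (14).

Now let $\tau_j<\tau<\tau_{j+1}$, with $\tau_{j+1}=\infty$ for the last jump. Then $E_j>(j-1)\Delta\ge0$, while $E_i\le(j-1)\Delta$ for $i<j$. For $i>j$, the spacing of the jumps gives $E_i\le j\Delta+\tau-\tau_{j+1}$. This is strictly smaller than both $j\Delta$ and $(j-1)\Delta+\tau-\tau_j$, so it is strictly smaller than $E_j$. Hence $w_j$ dominates every other term.

In either case, (14) shows that $\beta$ is bounded and that $\beta_l=\Theta_l(\tau)+o_{\mathbb P}(1)$.

**The remainder.** It remains to bound $\sum_i\alpha_iG_0(x_i,\cdot)$. We have $|\mathbf y-U\beta|=O_{\mathbb P}(\sqrt n)$.

In sector $0$, $|\alpha|=O_{\mathbb P}(\sqrt n)$, and the squared $L^2$ norm is at most $\|W\|\,|\alpha|^2/D=O_{\mathbb P}(n/D)$.

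In any other sector, $Z_j+\eta_jW_j\succeq\eta_j/2$ gives $\eta_j|\alpha|=O_{\mathbb P}(\sqrt n)$. So the part of the function that is linear in $\mathbf g$ obeys the same bound. By (10), also $|Z_j\alpha|=O_{\mathbb P}(\sqrt n)$. The part that is constant on clusters has squared norm at most $|Z_j\alpha|^2/D=O_{\mathbb P}(n/D)$.

This proves (13). By (9), the test error tends in probability to $\Theta_1(\tau)^2+(1-\Theta_2(\tau))^2=\mathcal R(\tau)$. ∎
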